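# Recovering Arrival Times in Preferential Attachment Graphs with Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

In preferential attachment with affinities, each new vertex sends $m$ edges to vertices that are popular or similar to it. We ask how much of the arrival sequence can be read from one unlabelled snapshot with $n$ vertices. We treat affinities of constant mean $a$ that favor no single vertex and are spread out, in the sense of entropy, beyond some lag $w=o(n)$. The largest fraction of vertices whose arrival time can be confined to $o(n)$ values equals the percolation probability of the affinity edges of lag at most $w$, provided that their infinite clusters survive a slight thinning. The estimator is an exhaustive search in general, and runs in polynomial time when $w=n^{o(1)}$.

For every non-increasing decay function whose lags are large but $o(n)$, this fraction is positive exactly when $(m-1)(1+a)^2>m$. For a window of length $w=n^\chi$, $0<\chi<1$, the order of a positive fraction of the vertices is recoverable to the optimal resolution $O(w)$ above this threshold, and not even to resolution $o(n)$ otherwise. Positive kernels on exchangeable vertex attributes always give fraction zero.

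## 1 INTRODUCTION

Growing networks are often observed without time stamps. Protein interaction networks, crawls of the web and anonymized social graphs all come as a single snapshot. Whether the snapshot determines when each vertex arrived matters for fitting growth models, for reconstructing the past, and for privacy.

Lee, Zaheer, Günnemann and Smola [1] introduced Preferential Attachment in Graphs with Affinities (PAGA). It replaces the constant attraction of the Buckley–Osthus model [2] by an affinity $f(u,t)$ between an old vertex $u$ and the new vertex $t$. Their case study needs the publication order of the documents, and they leave open the problem of estimating the arrival sequence from the graph.

Degrees give only a rough answer, since a typical vertex has boundedly many edges. Affinities can change this. If vertices prefer their contemporaries, many vertices of the same age can pool their degrees. The difficulty is that the edges between contemporaries are unmarked, and are mixed with preferential edges that span the whole history. We show that, as far as information is concerned, this mixing costs nothing: under the conditions of Sec. 3.2, and away from critical cases, dating is possible exactly when the edges between contemporaries percolate.

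**Outline:** Sec. 2 discusses earlier work. Sec. 3 gives the model and the results, and Sec. 4 evaluates them for specific affinities. Sec. 5 describes the estimator, and Sec. 6 lists open questions. The longer proofs are in the appendix.

## 2 RELATED WORK

We use the following notation. Graphs may have loops and parallel edges, and "whp" means with probability tending to 1.

| | |
|---|---|
| $G$ | PAGA graph on $[n]=\{1,\dots,n\}$ with $mn$ edges |
| $a,\ p,\ q$ | Mean affinity, $p=1/(1+a)$, $q=1-p$ |
| $t(e)$ | Tail (younger end) of edge $e$ |
| $D_e(u),\ D(u)$ | In-degree of $u$ after $e$ edges, and at the end |
| $H$ | Graph on $[n]$ of the affinity edges with lag at most $w$ |
| $\beta(F)$ | Cycle rank of $F$: edges minus vertices plus components |

### 2.1 Network archaeology

The name is due to Navlakha and Kingsford [4]. Much of the theory concerns the first vertex [5]. For the whole history, Sreedharan et al. [6] infer partial orders in preferential attachment graphs, and Crane and Xu [7] construct confidence sets for arrival times in trees. Briend et al. [8] and Bäumler et al. [9] bound the errors of arrival time estimators in random trees. Their lower bounds show that errors of order $n$ are unavoidable there. Young et al. [10] found a recoverability transition numerically, in a model with a nonlinear attachment kernel. We know of no earlier threshold theorem for dating a positive fraction of a preferential attachment graph to within $o(n)$.

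### 2.2 Seriation and planted structure

Seriation recovers a latent order from pairwise observations [11, 12], typically with a growing amount of information per item. Ding et al. [13] recover a hidden nearest neighbor graph of known shape. In our problem the mean degree is bounded and the shape of the hidden graph is unknown.

The closest results concern sparse block models with many communities, where $d\lambda$ is the mean degree within a community. Chin, Mossel, Sohn and Wein [14] prove that weak recovery is possible for $d\lambda>14$ and, by a percolation argument, impossible for $d\lambda<1$. Kanade, Mossel and Schramm [15] reach the percolation threshold when some labels are revealed. Makarychev et al. [16] approximate planted cuts in an arbitrary graph with random edges added. We obtain a sharp threshold with no revealed labels, and must also locate the recovered structure in time.

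### 2.3 Decay functions

PAGA takes its affinities from the distance dependent Chinese Restaurant Process [3], whose standard choices are window, exponential and logistic decay. Corollary 2 concerns such functions of the lag. In the aging model of [17] the decay multiplies the degree. In PAGA it is added to the degree, so preferential edges stay long however short the memory is.

### 2.4 Tools

We borrow the transfer of superexponential estimates by relative entropy [18], parametric optimization of the rank function of a graph [19], submodular minimization [20], ball growing [21], mass transport [22], and sprinkling as used for the stability of giant components [23]. The facts about branching processes are in [24].

## 3 Dating Vertices in Graphs with Affinities

### 3.1 Motivation and Contributions

Three observations drive the results. First, the preferential edges carry only $O(n)$ nats of information about the history, whereas dating $cn$ vertices to within $\varepsilon n$ takes about $cn\log(1/\varepsilon)$. Second, preferential edges close almost no cycles inside sets of $o(n)$ vertices, while a percolating graph of short edges closes linearly many. Third, the degrees of a group of contemporaries have a geometric tail whose rate depends on their age but not on the shape of $f$.

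Our contributions are the following.

- We identify the datable fraction with a percolation probability, under (A1)–(A3) below and outside critical cases.
- We find an explicit threshold shared by all decay functions with lags that are large but $o(n)$.
- We determine the optimal resolution for windows of polynomial length.
- We show that positive kernels on exchangeable attributes cannot replace affinity in time.

### 3.2 Model

Fix $m\ge1$ and $a>0$. For each $n$ let $f=f_n\ge0$ be defined on pairs $u<t\le n$, with $\frac1{t-1}\sum_{u<t}f(u,t)=a$. Edge number $e=m(t-1)+i$, where $1\le i\le m$, has tail $t$. Put $Z_e=(1+a)e-1$. The edges make the following choices independently.

- With probability $\phi(u,e)=mf(u,t)/Z_e$, edge $e$ is an *affinity edge* with head $u<t$ and *lag* $t-u$.
- With probability $\phi(t,e)=ia/Z_e$, it is an affinity edge of lag 0, that is, a loop.
- For each $e'<e$, with probability $1/Z_e$, it is a *copy edge* and takes the head of $e'$.

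Thus $u<t$ is chosen with probability $(D_{e-1}(u)+mf(u,t))/Z_e$, which is Eq. (15) of [1]. We assume that there are a constant $C$ and a sequence $1\le w=o(n)$ with the following properties.

**(A1)** $\sum_{T\le t<2T}f(u,t)\le CT$ for all $u$ and $T$.

**(A2)** $\sum_{t\le n}\frac1t\sum_{u<t-w}f(u,t)\log(1+f(u,t))\le Cn$.

**(A3)** The graph $H$ of affinity edges with lag at most $w$, rooted at a uniform vertex $o$, converges locally in distribution to a connected rooted graph $(\mathcal H,o)$.

Given (A1), condition (A3) always holds along subsequences. No stationarity or monotonicity is required, and $f$ may depend on vertex attributes.

Call $\mathcal H$ *robust* if, for some $\eta>0$, deleting each edge independently with probability $\eta$ leaves an infinite component with positive probability. The *backbone* of an infinite $\mathcal H$ consists of the vertices that no single edge separates from infinity. Set
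$$\zeta=\Pr(\mathcal H\text{ is infinite}),\qquad \zeta^-=\Pr(\mathcal H\text{ is robust}),\qquad b=\Pr(\mathcal H\text{ is robust},\ o\in\text{backbone}).$$

The *snapshot* is $G$ with directions and edge types erased and with vertices renamed by a uniform permutation $\sigma$. A *dating rule of width $\varepsilon$* assigns to each vertex of the snapshot a set of at most $\varepsilon n$ arrival times. Its *coverage* is the expected fraction of vertices whose true time is in their set. Let $\mathrm{cov}_n(\varepsilon)$ be the best coverage of any such rule, including rules that know $f$.

### 3.3 The datable fraction

**Theorem 1** *Assume (A1)–(A3).*

*(a) We have*
$$\zeta^-\le\lim_{\varepsilon\to0}\liminf_{n}\mathrm{cov}_n(\varepsilon)\le\lim_{\varepsilon\to0}\limsup_{n}\mathrm{cov}_n(\varepsilon)\le\zeta .$$

*(b) For every $\varepsilon>0$ and all large $n$, an estimator returns a set $\hat S$ with $\mathbf E|\hat S|\ge(b-\varepsilon)n$ and dates $\hat t(v)$ with the following property. Apart from at most $\varepsilon n$ vertices in expectation, each $v\in\hat S$ lies on a cycle of $H$ and has $|\hat t(v)-v|\le\varepsilon n$.*

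*(c) The estimator of Sec. 5 achieves (b) and the lower bound in (a). It depends on $f$ only through $a$ and finitely many tuning constants. If $w=n^{o(1)}$, its polynomial time variant achieves the same.*

**Proof:** Let $\Phi_\kappa(F)=\beta(F)-\kappa|F|$, and let $H_\kappa$ be the largest maximizer of this supermodular function over edge sets $F\subseteq H$. Write $S(F)$ for the set of vertices whose $F$-component has at least $L$ vertices. Appendix A proves four statements and combines them.

1. Vertices in bounded components of $H$ cannot be dated.
2. For a suitably randomized $\kappa$, the set $H_\kappa$ can be recovered from the snapshot with few errors.
3. For small $\kappa$, the set $S(H_\kappa)$ contains nearly all of the backbone of the robust components.
4. Averaging degrees along $H_\kappa$ dates nearly all of $S(H_\kappa)$. □

Now let $g=g_n\ge0$ be non-increasing with $g(1)>0$. Put $\Gamma(k)=\sum_{j\le k}g(j)$ and
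$$f(u,t)=a(t-1)\,g(t-u)/\Gamma(t-1).\tag{1}$$

**Corollary 2** *Suppose $g(1)/\Gamma(n)\to0$, and $\Gamma(\varepsilon n)/\Gamma(n)\to1$ for every $\varepsilon>0$. Let $(y,z)$ be the smallest solution in $[0,1]^2$ of*
$$y=(p+qy)^m e^{-mq(1-z)},\qquad z=(p+qy)^{m-1}e^{-mq(1-z)}.\tag{2}$$
*Then Theorem 1 applies with $\zeta^-=\zeta=1-y$ and $b=1-y-mq(1-y)z-mq(1-z)y$. These numbers are positive if and only if*
$$(m-1)(1+a)^2>m.\tag{3}$$

**Proof:** For $T\ge2$ we have $\sum_{T\le t<2T}g(t-u)/\Gamma(t-1)\le\Gamma(2T)/\Gamma(T-1)\le4$, which gives (A1). For fixed $\varepsilon$, monotonicity and $\Gamma(n)-\Gamma(\varepsilon n/2)=o(\Gamma(n))$ give $ng(\lceil\varepsilon n\rceil)=o(\Gamma(n))$. So some $w=o(n)$ has $\Gamma(w)\sim\Gamma(n)$ and $ng(w+1)\le\Gamma(n)$. Then $f\le2a$ at lags above $w$ for large $n$, which gives (A2).

Explore $H$ from a vertex in $[\delta n,(1-\delta)n]$. Each outgoing edge belongs to $H$ with probability $q+o(1)$, and has any given head with probability $o(1)$. The number of incoming edges is a sum of independent indicators with means $o(1)$ and total mean $mq+o(1)$. Hence $\mathcal H$ is a two-type Galton–Watson tree. Each vertex has $\mathrm{Poisson}(mq)$ younger children and $\mathrm{Bin}(m,q)$ older children, except that a vertex reached from an older one has $\mathrm{Bin}(m-1,q)$ older children.

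The extinction probabilities solve (2), and $b$ is the probability of at least two infinite branches at the root. The mean matrix
$$q\begin{pmatrix}m&m\\ m-1&m\end{pmatrix}$$
has top eigenvalue $q(m+\sqrt{m(m-1)})$, which exceeds 1 exactly under (3).

A tree is non-robust exactly when all its branches are, so the probabilities of being non-robust also solve (2). Under (3) they are below 1, because thinning only replaces $q$ by $(1-\eta)q$. The only other solution of (2) in the unit square is $(y,z)$, so $\zeta^-=\zeta$. □

In terms of the degree exponent $\tau=2+a$ given in [1], condition (3) reads $\tau>1+\sqrt{m/(m-1)}$.

### 3.4 Resolution and static attributes

A ranking is *$r$-correct on $S$* if it correctly orders every two vertices of $S$ whose arrival times differ by more than $r$. For window decay the attainable $r$ jumps at the threshold from order $n$ to order $w$.

**Theorem 3** *Let $f$ be given by (1), with $g(k)=1$ for $k\le w$ and $g(k)=0$ otherwise, where $w=\lfloor n^\chi\rfloor$ and $0<\chi<1$.*

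*(a) Assume (3). For every $\varepsilon>0$ there is $K$ such that an arrival order drawn from the posterior given the snapshot is whp $Kw$-correct on some set of at least $(b-\varepsilon)n$ vertices.*

*(b) Suppose that $r=o(w)$, or that $r=o(n)$ and (3) fails. For every $c>0$ and every estimator, the probability that its ranking is $r$-correct on some set of at least $cn$ vertices tends to 0.*

Similarity that is unrelated to time does not help, however sharp it is. The next result does not need (A1)–(A3).

**Theorem 4** *Let the attributes $l_1,\dots,l_n$ be exchangeable. Let $f(\cdot,t)$ be proportional to $k_n(l_\cdot,l_t)$ and have mean $a$, where $k_n$ is any positive kernel. Then $\lim_{\varepsilon\to0}\limsup_n\mathrm{cov}_n(\varepsilon)=0$, even if the snapshot shows the attributes.*

## 4 Examples

**Intermediate memory:** Corollary 2 covers windows of length $\lambda$ and the decay $e^{-k/\lambda}$ whenever $1\ll\lambda\ll n$. It also covers $g(k)=1/k$. The simulations in [1] use $m=5$ and $a=0.48$. With these values and any such decay, (2) gives $\zeta\approx0.97$ and $b\approx0.84$. For $m=5$ the threshold is $a\approx0.118$, where 89% of all edges are copy edges.

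**Long memory:** If $f$ is bounded, or if $g(k)=k^{-s}$ with $0\le s<1$, the assumptions hold with $w=1$. Then $H$ has $o(n)$ edges and $\zeta=0$. This includes the Buckley–Osthus model.

**Very short memory:** Let $g$ be fixed with $\sum kg(k)<\infty$. Then $\mathcal H$ is a cluster of a stationary ergodic graph on $\mathbb Z$ in which, with positive probability, no edge crosses a given gap. Again $\zeta=0$.

## 5 Learning the Arrival Times

The estimator has constants $\kappa_0<1/4$, $N$, $\delta$, $\Delta$, $k$, $L$, $r$, $\Delta_0$ and $\xi$. For an edge set $F$ with Laplacian $\Lambda_F$, let $W^F_s=e^{-s\Lambda_F}$. This is the symmetric transition matrix of the walk that crosses each edge at rate 1. Define
$$\psi_F(v)=\sum_uW^F_{L^3}(v,u)\,\mathbf 1\{\deg_G(u)>m+k\},\qquad \hat t_F(v)=n\big(1-\psi_F(v)^{1/k}\big)^{1+a}.$$

1. Draw $\kappa$ uniformly from $\{\kappa_0(1+j/N):1\le j\le N\}$.
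2. Let $\hat F$ maximize $\Phi_\kappa$ over the edge sets of the snapshot whose components have at most $\delta n$ vertices.
3. Return $\hat S=S(\hat F)$ and $\hat t=\hat t_{\hat F}$.
4. Give $v$ all times within $3\xi n$ of $\hat t(u)$, for each $u\in\hat S$ joined to $v$ by a path of length at most $r$ whose vertices have degree at most $\Delta_0$.

The *polynomial time variant* changes step 2. Let $G'$ consist of the edges on cycles of length at most $\ell=\lfloor\delta\log n\rfloor$ whose vertices have degree at most $\Delta$. Maximize $\Phi_\kappa$ over all subsets of $G'$. Breadth-first search finds $G'$, and the submodular function $-\Phi_\kappa$ can be minimized in polynomial time [20].

## 6 Conclusion and Future Work

For the affinities of Sec. 3.2, percolation among contemporaries decides how much of a PAGA graph can be dated. Two questions remain. Theorem 1 leaves a gap in critical cases where $\zeta^-<\zeta$. For memory of polynomial length our estimators are not efficient, and the hardness results of [14] suggest that efficient ones may need a stronger condition than (3).

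## References

[1] J.-Y. Lee, M. Zaheer, S. Günnemann, and A. J. Smola, "Preferential attachment in graphs with affinities," *AISTATS*, 2015.

[2] P. G. Buckley and D. Osthus, "Popularity based random graph models leading to a scale-free degree sequence," *Discrete Math.*, 2004.

[3] D. M. Blei and P. I. Frazier, "Distance dependent Chinese restaurant processes," *JMLR*, 2011.

[4] S. Navlakha and C. Kingsford, "Network archaeology: uncovering ancient networks from present-day interactions," arXiv:1008.5166.

[5] S. Bubeck, L. Devroye, and G. Lugosi, "Finding Adam in random growing trees," arXiv:1411.3317.

[6] J. K. Sreedharan, A. Magner, A. Grama, and W. Szpankowski, "Inferring temporal information from a snapshot of a dynamic network," *Sci. Rep.*, 2019.

[7] H. Crane and M. Xu, "Inference on the history of a randomly growing tree," arXiv:2005.08794.

[8] S. Briend, C. Giraud, G. Lugosi, and D. Sulem, "Estimating the history of a random recursive tree," arXiv:2403.09755.

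[9] J. Bäumler, S. Briend, and J. Jorritsma, "History estimation in random recursive trees: pointwise approach via iterated Jordan centralities," arXiv:2606.24465.

[10] J.-G. Young et al., "Phase transition in the recoverability of network history," *Phys. Rev. X*, 2019.

[11] J. Janssen and A. Smith, "Reconstruction of line-embeddings of graphons," arXiv:2007.06444.

[12] Y. Issartel, C. Giraud, and N. Verzelen, "Minimax optimal seriation in polynomial time," arXiv:2405.08747.

[13] J. Ding, Y. Wu, J. Xu, and D. Yang, "Consistent recovery threshold of hidden nearest neighbor graphs," *COLT*, 2020.

[14] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," arXiv:2503.03047.

[15] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, 2016.

[16] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Constant factor approximation for balanced cut in the PIE model," *STOC*, 2014.

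[17] S. N. Dorogovtsev and J. F. F. Mendes, "Evolution of networks with aging of sites," *Phys. Rev. E*, 2000.

[18] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*, Springer, 1999.

[19] W. H. Cunningham, "Optimal attack and reinforcement of a network," *J. ACM*, 1985.

[20] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, 1981.

[21] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[22] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, 2007.

[23] M. J. Luczak and C. McDiarmid, "Bisecting sparse random graphs," *Random Structures & Algorithms*, 2001.

[24] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer, 1972.

## A Proof of Theorem 1

### A.1 Degrees and entropy

Constants $C$ may change from line to line. Since $Z_e\ge ae\ge a\,t(e)$, (A1) gives
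$$\sum_{e:\,T\le t(e)<2T}\phi(u,e)\le C.\tag{4}$$
The number $A_u$ of affinity edges with head $u$ is thus a sum of independent indicators with mean at most $C\log(2n/u)$. Hence
$$\mathbf E\sum_u\deg_H(u)^2\le Cn,\qquad \mathbf Ee^{sA_u}\le C_{s,\delta}\quad(u\ge\delta n/2).\tag{5}$$
By Cauchy–Schwarz, a vertex set of small density meets few edges of $H$. By iteration, its neighborhood of any fixed radius in $H$ has small density. Applied to the vertices of high degree, this shows that $(H,o)$ is tight.

**Lemma 5** *For integers $k\ge0$ and $u\le t=t(e)$, we have $\mathbf ED_e(u)^k\le C_k(t/u)^{kp}$.*

**Proof:** Write $x^{(k)}=x(x+1)\cdots(x+k-1)$. The in-degree of $u$ increases at step $e$ with probability $D_{e-1}/Z_e+\phi(u,e)$, so
$$\mathbf ED_e^{(k)}=(1+k/Z_e)\,\mathbf ED_{e-1}^{(k)}+k\,\phi(u,e)\,\mathbf E(D_{e-1}+1)^{(k-1)}.$$
We have $1/Z_e=p/e+O(e^{-2})$. By induction on $k$,
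$$\mathbf ED_e^{(k)}\le C_k\sum_{e'\le e}\phi(u,e')\Big(\frac{t(e')}u\Big)^{(k-1)p}\Big(\frac t{t(e')}\Big)^{kp}=C_k\Big(\frac tu\Big)^{kp}\sum_{e'\le e}\phi(u,e')\Big(\frac u{t(e')}\Big)^p.$$
The last sum is bounded, by (4) on dyadic ranges. □

Let $\mathbf Q$ be the law under which $H$ has its true distribution, and all other edges get independent uniform heads in $[n]$.

**Lemma 6** *The relative entropy of the true law of $(H,G)$ with respect to $\mathbf Q$ is at most $Cn$.*

**Proof:** Put $f_0(u,t)=f(u,t)\mathbf 1\{t-u>w\}$ and $\nu(u,e)=(D_{e-1}(u)+mf_0(u,t(e)))/Z_e$. Then $s_e=\sum_u\nu(u,e)=\Pr(e\notin H)$ is deterministic. Given $H$ and the earlier heads, an edge $e\notin H$ has head $u$ with probability $\nu(u,e)/s_e$. With $\Psi(x)=x\log(1+x)$, the chain rule shows that the relative entropy is
$$\sum_e\mathbf E\sum_u\nu\log\frac{n\nu}{s_e}\le\sum_e\Big[1+\log_+\frac n{Z_e}+\frac C{Z_e}\sum_u\big(\mathbf E\Psi(D_{e-1}(u))+\Psi(f_0(u,t(e)))\big)\Big].$$
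The first two terms sum to $O(n)$, and so does the last one by (A2). Fix $1<\rho<\min(2,1/p)$. Lemma 5 and Jensen's inequality give $\sum_u\mathbf E\Psi(D_{e-1}(u))\le C\sum_{u\le t}(t/u)^{p\rho}\le Ct$, where $t=t(e)$. □

The entropy inequality $\Pr(\mathcal E)\log(1/\mathbf Q(\mathcal E))\le \mathrm{KL}+\log2$ now gives
$$\mathbf Q(\mathcal E)\le e^{-Kn}\quad\Longrightarrow\quad\Pr(\mathcal E)\le C/K.\tag{6}$$
The event may also involve $\sigma$ and other independent randomness.

### A.2 Statement 1: bounded components

Fix $L$, $c>0$ and a rule of width $\varepsilon$. Let $\mathcal E$ be the event that the rule covers at least $cn$ vertices whose $H$-components have at most $L$ vertices. As directed graphs, such components fall into a finite number $M$ of isomorphism types. Put $j=\lfloor cn/(2LM)\rfloor$. On $\mathcal E$, there are $j$ covered vertices in distinct components of one type, and this type occurs at least $2j$ times.

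Under $\mathbf Q$, the snapshot can be generated from the renamed directed graph $\sigma(H)$ and independent randomness. Condition on these, on the randomness of the rule, and on $H$. The sets of times are then fixed, and $\sigma^{-1}$ is a uniform isomorphism from $\sigma(H)$ to $H$.

Fix $j$ named vertices as above, and expose the images of their components in turn. At least $j$ components remain available at each step, so the current vertex takes any given time with probability at most $1/j$. Therefore
$$\mathbf Q(\mathcal E)\le2^n(\varepsilon n/j)^j.\tag{7}$$
By (6), $\limsup_n\Pr(\mathcal E)\to0$ as $\varepsilon\to0$, uniformly over rules. The limiting coverage is thus at most $\Pr(|\mathcal H|>L)+c$. This proves the upper bound in (a).

### A.3 Statement 2: separating the edges

*For every $\kappa_0$ and $\theta_0>0$, we can choose $N,\Delta,\delta$ so that $\mathbf E|\hat F\triangle H_\kappa|\le\theta_0n$ for large $n$. For the polynomial time variant we assume $w=n^{o(1)}$.*

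We first show that, for any $\theta>0$, suitable $\Delta$ and $\delta$ give
$$|\hat F\setminus H|\le\theta n,\qquad\Phi_\kappa(\hat F)\ge\Phi_\kappa(H_\kappa)-\theta n\tag{8}$$
with probability at least $1-\theta$. Note that deleting an edge changes $\Phi_\kappa$ by at most 1.

**Exhaustive search.** Work under $\mathbf Q$, given $H$. Fix a set $F$ of edge numbers, and add the edges of $F\setminus H$ to $F\cap H$ one at a time. While the component of its tail has at most $\delta n$ vertices, an edge closes a cycle with probability at most $\delta$. So the probability that some $F$ admissible in step 2 has $\beta(F)-\beta(F\cap H)>\kappa_0\theta n$ is at most $4^{mn}\delta^{\kappa_0\theta n}$. By (6), this is also unlikely under the true law when $\delta$ is small.

Since $\hat F\cap H$ is admissible, optimality gives $\kappa|\hat F\setminus H|\le\beta(\hat F)-\beta(\hat F\cap H)$. This proves the first inequality in (8). For the second, cut $[n]$ into intervals of length $\lfloor\delta n\rfloor$. Deleting the $O(w/\delta)=o(n)$ edges of $H_\kappa$ between intervals makes it admissible.

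**Polynomial time variant.** Suppose $|G'\setminus H|>\theta n$, and put $j=\lceil\theta n/\ell\rceil$. Greedily choose $j$ of the cycles defining $G'$, such that the $i$th contains an edge $e_i\notin H$ that lies on no earlier one. Let $F$ be their union and $X=\{e_1,\dots,e_j\}$. At each vertex, give the edge ends of $F$ distinct port numbers in $[\Delta]$.

Record the edge numbers in $F$ and in $X$, the two ports of each edge of $F$, and for each $e\in X$ the sequence of ports leading from its tail around its cycle to its head. There are at most $(3\Delta^2)^{mn}(\Delta+1)^{\ell j}\le C_\Delta^n$ records.

Two graphs with the same record and the same heads outside $X$ are equal. Indeed, take the order $e_1,\dots,e_j$ of the first graph. By induction, the route recorded for $e_i$ uses only edges on which the graphs agree, so it ends at the same head. Each record therefore has $\mathbf Q$-probability at most $n^{-j}\le e^{-\theta n/\delta}$. For $\delta$ small in terms of $\Delta$ and $\theta$, (6) gives the first inequality in (8).

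For the second inequality, delete three groups of edges from $H_\kappa$.

- Delete the edges at vertices of $G$-degree above $\Delta$. There are at most $2mn/\Delta$ such vertices, so by (5) this costs $O(n/\sqrt\Delta)$ edges in expectation.
- Delete the $o(n)$ edges between consecutive intervals of length $w\lceil\log n\rceil$. Components now have $n^{o(1)}$ edges.
- Grow a ball until the number of edges leaving it is at most $\theta'(1+\text{number of edges inside})$. Delete the leaving edges, set the ball aside, and repeat. This costs at most $\theta'(m+1)n$ edges. Balls grow geometrically until they stop, so their radii are $o(\log n)$.

Every remaining edge that is not a bridge lies on a fundamental cycle of a breadth-first tree, and hence in $G'$. Deleting the bridges increases $\Phi_\kappa$. Taking $\Delta$ large and $\theta'$ small proves (8).

**From (8) to the statement.** Let $\eta=\kappa_0/N$, $F=\hat F\cap H$, $U=H_{\kappa+\eta}$ and $V=H_{\kappa-\eta}$. Supermodularity and the optimality of $U$ and $V$ give
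$$\Phi_\kappa(F\cup U)-\Phi_\kappa(F)\ge\Phi_\kappa(U)-\Phi_\kappa(F\cap U)\ge\eta|U\setminus F|,$$
$$\Phi_\kappa(F\cap V)-\Phi_\kappa(F)\ge\Phi_\kappa(V)-\Phi_\kappa(F\cup V)\ge\eta|F\setminus V|.$$
Under (8), the left sides are at most $2\theta n$. The same inequalities with $H_\kappa$ in place of $F$ show $U\subseteq H_\kappa\subseteq V$. Hence
$$|\hat F\triangle H_\kappa|\le\theta n+4\theta n/\eta+|V|-|U|.$$
The average of $|V|-|U|$ over $\kappa$ telescopes and is at most $2mn/N$. Choose $N$ large and then $\theta$ small.

### A.4 Statement 3: the backbone

*Fix $r\ge0$ and $L$. Along any sequence with $\kappa\to0$ and $n\to\infty$,*
$$\liminf\Pr\big(\mathrm{dist}_H(o,S(H_\kappa))\le r\big)\ge b_r:=\Pr\big(\mathcal H\text{ is robust},\ \mathrm{dist}(o,\text{backbone})\le r\big).$$
*Moreover, $b_0=b$ and $b_r\to\zeta^-$ as $r\to\infty$.*

Call the components of $H_\kappa$ *blobs*. Contracting the edges of $H_\kappa$ in $H$ leaves a graph of cycle rank $\beta(H)-\beta(H_\kappa)$. This is at most $\kappa mn$, because $\Phi_\kappa(H_\kappa)\ge\Phi_\kappa(H)$. So a spanning forest of the contracted graph omits at most $\kappa mn$ edges. Orient each of its trees towards a root.

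Mark each edge of $H$ as a blob edge, an oriented forest edge or an omitted edge, and pass to a subsequence on which the marked graphs converge locally. The limit is $\mathcal H$ with marks, and it has no omitted edges. Its blobs, meaning the components of its blob edges, form a tree in which each blob has at most one outgoing edge.

The limit is unimodular. By the mass transport principle [22], in an invariantly defined partition of its vertices, no infinite class has an invariantly chosen finite nonempty subset.

Suppose all blobs are finite. Delete each forest edge independently with probability $\eta$. From any vertex, following outgoing edges leads almost surely to a blob whose outgoing edge is absent or deleted. This finite blob is the same for all vertices of a cluster, so all clusters are finite. Thus $\mathcal H$ is not robust.

A robust $\mathcal H$ therefore has an infinite blob. That blob has no outgoing edge, since such an edge would single out one of its vertices. So all forest edges point towards it. Each component of its complement is attached by one edge, hence has a distinguished vertex, hence is finite. The whole backbone thus lies in the infinite blob. Being within distance $r$ of a blob with at least $L$ vertices is a local event, and the inequality follows.

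Finally, if an infinite graph has empty backbone, each vertex is separated from infinity by infinitely many successive bridges. Such a graph is not robust, so $b_r\to\zeta^-$.

### A.5 Statement 4: the clock

*For every $\xi>0$ there are $k$ and $L\ge2$ with the following property for large $n$. If $F\subseteq H$ is a function of $H$ and independent randomness, then in expectation at most $\xi n$ vertices $v\in S(F)$ have $|\hat t_F(v)-v|>\xi n$.*

Write $W=W^F_{L^3}$. We need three properties of this matrix.

(i) *If $v\in S(F)$, then $W(v,u)\le2/L$ for all $u$.* The vector $\varphi=W(v,\cdot)$ has $\langle\varphi,\Lambda_F\varphi\rangle\le\sup_{\lambda\ge0}\lambda e^{-2L^3\lambda}\le L^{-3}$. If $u$ is in the component of $v$, take a connected set of $L$ vertices containing $u$. One of them has $\varphi\le1/L$. Cauchy–Schwarz along a path gives $\varphi(u)\le1/L+\sqrt{L\cdot L^{-3}}$.

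(ii) *For all but $o(n)$ vertices $v$, the measure $W(v,\cdot)$ has mass $1-o(1)$ within time distance $\sqrt{wn}$ of $v$.* From a uniform start, the walk makes at most $2mL^3$ jumps on average, each of lag at most $w$.

(iii) *Let $\alpha(v)$ be the mass that $W(v,\cdot)$ puts on heads of edges of $F$. Then $\mathbf E\sum_{v\in S(F)}\log(1/\alpha(v))\le Cn$, with $C$ independent of $L$.* Let $d^*(u)$ be the largest $H$-degree among $u$ and its $H$-neighbors. Every $u\in S(F)$ is a head or is adjacent in $F$ to one. So the walk from $u$ is at a head at time 1 with probability at least $e^{-d^*(u)}$. Jensen's inequality gives $\log(1/\alpha(v))\le\sum_uW^F_{L^3-1}(v,u)d^*(u)$. Sum over $v$ and use (5).

Fix a small $\delta>0$, unrelated to the constant in step 2. Let $\mathcal A$ be generated by $F$, the types of all edges, and the heads of the affinity edges. The *family* of an affinity edge consists of that edge and its iterated copies, so $D(u)$ is the total size of $A_u$ families. Given $\mathcal A$, a family of size $Y$ grows at a copy step $e'$ with probability $Y/(e'-1)$.

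Consider at most $2k$ families founded after step $\delta n/2$. While their sizes stay bounded, their transition at step $e'$ agrees up to $O(n^{-2})$ with that of independent rate 1 Yule processes run for time $1/(e'-1)$. By Kolmogorov's inequality, whp
$$\sum_{e'>e,\ e'\text{ a copy}}\frac1{e'-1}=p\log\frac{mn}e+o(1)\quad\text{uniformly in }e\ge\delta n/2.$$
On this event, the final family sizes are within total variation $o(1)$ of independent geometric variables on $\{1,2,\dots\}$. The family of $e$ has success parameter $(e/mn)^p$.

If $A_u>k$, then $D(u)>k$ surely. It follows that, for distinct $u,u'\ge\delta n/2$, the events $D(u)>k$ and $D(u')>k$ have conditional covariance $o(1)$, uniformly.

Let $x=v/n\ge\delta$ and $|u-v|\le\sqrt{wn}$. A sum of $A$ geometric variables of parameter $x^p$ exceeds $k$ with probability $\Pr(\mathrm{Bin}(k,x^p)<A)$. Chernoff's bound gives
$$\Pr(D(u)>k\mid\mathcal A)\le\delta^{-A_u}(1-x^p+\delta)^k+o(1).$$
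If $u$ is the head of an edge of $F$, that edge has lag $o(n)$, and the same probability is at least $(1-x^p)^k-o(1)$.

Put $\alpha'(v)=\sum_{u\ge\delta n/2}W(v,u)\delta^{-A_u}$. By (i) and (ii), all but $o(n)$ vertices $v\in S(F)$ with $x\ge\delta$ satisfy
$$\alpha(v)(1-x^p)^k-o(1)\le\mathbf E[\psi_F(v)\mid\mathcal A]\le\alpha'(v)(1-x^p+\delta)^k+o(1),$$
$$\mathrm{var}(\psi_F(v)\mid\mathcal A)\le2/L+o(1).$$

By (5), $\mathbf E\sum_v\alpha'(v)\le C_\delta n$. Together with (iii), this lets us choose $k$, independently of $L$, so that $\alpha(v)^{1/k}\ge1-\delta$ and $\alpha'(v)^{1/k}\le1+\delta$ apart from $\delta n$ vertices in expectation. Then choose $L$ so large that $\psi_F(v)$ is within $\delta^k$ of its conditional mean with probability at least $1-\delta$. Apart from $O(\delta n)$ vertices in expectation, we obtain $\psi_F(v)^{1/k}=1-x^p+O(\delta)$. For small $\delta$ this proves the statement.

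### A.6 Combining the statements

Changing one edge of $F$ changes $S(F)$ by at most $2L$ vertices. We also have
$$\sum_v|\psi_F(v)-\psi_{F'}(v)|\le2L^3|F\triangle F'|.$$
This follows from Duhamel's formula, since each $W_s$ contracts $\ell^1$ and $\|(\Lambda_F-\Lambda_{F'})\varphi\|_1\le2|F\triangle F'|$ for $0\le\varphi\le1$.

Given $\varepsilon$, choose $r$ with $b_r\ge\zeta^--\varepsilon$. By (5), choose $\Delta_0$ so that, with probability at least $1-\varepsilon$, no vertex within $H$-distance $r$ of $o$ has $G$-degree above $\Delta_0$. Put $\xi=\varepsilon/(7(\Delta_0+1)^r)$, and take $k,L$ from Statement 4. Take $\kappa_0$ so small that Statement 3 holds within $\varepsilon/2$, for radii $0$ and $r$, all $\kappa\le2\kappa_0$ and large $n$. Finally apply Statement 2 with $\theta_0$ small.

Call $u\in\hat S\cup S(H_\kappa)$ *good* if it lies in both sets and $|\hat t(u)-u|\le2\xi n$. Since $\hat t/n$ is a uniformly continuous function of $\psi$, at most $2\xi n$ vertices of the union fail to be good, in expectation. The maximizer $H_\kappa$ has no bridges, so good vertices lie on cycles of $H$. This proves (b).

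The sets in step 4 have at most $(\Delta_0+1)^r(6\xi n+1)\le\varepsilon n$ elements. As $rw=o(n)$, a vertex is covered whenever a path in $H$ of the kind allowed in step 4 joins it to a good vertex. Each vertex that is not good is the end of such paths from at most $(\Delta_0+1)^r$ vertices. So the coverage is at least $\zeta^--4\varepsilon$. This completes (a) and (c). □

## B Proof of Theorem 3

Here $H$ consists of all affinity edges. Assume (3) until Sec. B.4.

### B.1 Cycles in every window

Cut $[n]$ into consecutive blocks $I_1,\dots,I_N$ of length $h=\lfloor w/3\rfloor$, the last possibly shorter. Fix $\delta>0$, and call $j$ *interior* if $\delta N\le j\le(1-\delta)N$. Let $B_j$ be the set of vertices of $I_j$ on cycles of $H$, and put $V_j=I_j\cup I_{j+1}$. Let $J_j^R$ be the subgraph of $H$ induced by the $O(Rw)$ vertices within time distance $(R+1)w$ of $I_j$.

Fix a radius $R$ and a type of rooted ball, including the degrees of its boundary vertices. The number of vertices of $I_j$ with that ball depends on $O(Rw)$ independent choices, and each choice changes it by a bounded amount. By McDiarmid's inequality, the frequencies converge to those of $\mathcal H$ in all interior blocks simultaneously. We call this the *local law*. It implies that, for fixed $R$ and small $\gamma$, any $\gamma w$ edges meet the $R$-balls of only a small fraction of a block.

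**Lemma 7** *For every $\eta>0$ there are $R$ and $\gamma>0$ such that the following holds whp for all interior $j$. We have $\big||B_j|-bh\big|\le\eta h$. For every set $X$ of at most $\gamma w$ edges, some 2-edge-connected component of $J_j^R\setminus X$ contains all but $\eta h$ vertices of $B_j\cup B_{j+1}$.*

**Proof:** Let $\theta$ be small compared with $\eta$ and $b$.

*Step 1: there are $R_1,\gamma_1$ such that whp, for all interior $j$ and all $|X|\le\gamma_1w$, some component of $J_j^{R_1}\setminus X$ has at least $(2\zeta-\theta)h$ vertices in $V_j$.*

Reserve each edge number independently with probability $\rho$, and let $H^-$ be the unreserved part of $H$. The local law holds for $H^-$, with reserved numbers marked at their tails and with $q$ replaced by $(1-\rho)q$. Call a vertex *rich* if its $R_1$-ball in $H^-$ has at least $R_1^2$ vertices.

We have $\zeta^-=\zeta$, and a supercritical tree grows exponentially when it survives. So for small $\rho$ and all large $R_1$, at least $(2\zeta-\theta/8)h$ vertices of $V_j$ are rich. Also, at least $2ch$ vertices of $I_{j+2}$ are rich and are tails of reserved edges, where $c>0$ does not depend on $R_1$.

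Condition on the reserved numbers and on $H^-$. Fix a set $X$ of at most $\gamma_1w$ edge numbers with tails in $J_j^{R_1}$. Let $U$ be the set of rich vertices of $V_j\cup I_{j+2}$ whose balls avoid $X$. For small $\gamma_1$, we have $|U\cap V_j|\ge(2\zeta-\theta/4)h$, and at least $ch$ reserved edges outside $X$ have tails in $U\cap I_{j+2}$. The set $U$ meets only $O(w/R_1)$ components of $(J_j^{R_1}\cap H^-)\setminus X$.

If the claim fails for $X$, these components can be two-colored so that each color has at least $\theta h/4$ vertices of $U\cap V_j$, and no edge of $H\setminus X$ joins the colors. Fix such a coloring. All lags from $I_{j+2}$ to $V_j$ are at most $w$. So each of the $ch$ reserved edges is, independently, an affinity edge to the opposite color with probability at least $q\theta/30$.

The coloring thus survives with probability at most $e^{-c'w}$, where $c'$ does not depend on $R_1$ or $\gamma_1$. For $R_1$ large and then $\gamma_1$ small, this beats the union bound over the $2^{O(w/R_1)}$ colorings, the sets $X$ and the indices $j$.

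*Step 2.* Call a vertex *two-armed* if its $R$-ball in $H$ is a tree in which two branches at the root have at least $R^2$ vertices each. Choose $R\ge R_1$ so large that whp, for all interior $j$:

- $J_j^R$ has at most $R^2\gamma_1w/2$ vertices;
- at most $(2\zeta+\theta)h$ vertices of $V_j$ lie in $H$-components with at least $R$ vertices;
- at least $(2b-\theta)h$ vertices of $V_j$ are two-armed;
- $|B_j|,|B_{j+1}|\le(b+\theta)h$.

The last item holds because a vertex on a cycle, if its ball is a tree, has two branches of depth $R$. Choose $\gamma\le\gamma_1/2$ so that any $\gamma w$ edges meet the $R$-balls of at most $\theta h$ vertices of $V_j$.

Let $|X|\le\gamma w$, and let $\Omega$ be the large component of $J_j^R\setminus X$ provided by Step 1. Its 2-edge-connected components form a tree. Let $\Omega_0$ be a centroid of this tree, weighted by the numbers of vertices in $V_j$. Each branch hangs from $\Omega_0$ by one bridge and has at most $(\zeta+\theta/2)h$ vertices in $V_j$.

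Also delete the bridges of the branches with at least $R^2$ vertices. At most $\gamma_1w$ edges have now been deleted, so a component with at least $(2\zeta-\theta)h$ vertices in $V_j$ remains. By the second item it lies in $\Omega$, and it is too large to be a branch. Hence it consists of $\Omega_0$ and the small branches. By the second item again, it misses at most $2\theta h$ two-armed vertices of $V_j$.

A two-armed vertex whose ball avoids $X$ cannot lie in a small branch, since both arms would have to leave through the same bridge. So $\Omega_0$ has at least $(2b-4\theta)h$ vertices in $V_j$. They all lie on cycles, and the last item finishes the proof. □

### B.2 Copy edges in small subgraphs

**Lemma 8** *Fix $M,\gamma>0$ and let $\Delta=n^{o(1)}$. Whp, every connected $J\subseteq G$ with at most $Mw$ vertices, all of $G$-degree at most $\Delta$, has a set of at most $\gamma w$ edges after whose deletion all its cycles lie in $H$.*

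**Proof:** Let $T=\lceil wn^c\rceil$, with $c>0$ so small that $T(T/n)^{p/2}\le wn^{-c}$ for large $n$. Let $Y\ge1$ be the current in-degree of the head of a given edge with tail at most $T$. At a later step $e$, it increases with probability at least $Y/Z_e$. So the conditional mean of $1/Y$ is multiplied by at most $1-1/(2Z_e)$, and at the end $\Pr(Y\le\Delta)\le C\Delta(T/n)^{p/2}$. Hence whp only $o(w)$ edges with tail at most $T$ have a head of degree at most $\Delta$.

Extend a spanning forest of $J\cap H$ to a spanning tree of $J$. After deleting the copy edges outside this tree, all cycles lie in $H$. So a counterexample contains a tree on $k\le Mw$ vertices of degree at most $\Delta$, together with $s=\lceil\gamma w/2\rceil$ further copy edges among these vertices, with tails above $T$.

Given the past, edge $e$ chooses a specified vertex $u$ of degree at most $\Delta$ with probability at most $\phi(u,e)+\Delta\mathbf 1\{u\le t(e)\}/Z_e$. The sums of this bound over $u$ and over $e$ are at most $C\Delta\log n$. Sum over the at most $4^k$ shapes of the tree, removing leaves one at a time, and then over the further edges. The expected number of configurations is at most
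$$\sum_{k\le Mw}n\,(C\Delta\log n)^k\,2^{mk}\Big(\frac{k\Delta}{aT}\Big)^s\le n^{o(w)-cs}\to0.\qquad\square$$

### B.3 Proof of part (a)

View the true history as a time function $\pi$ on the vertices of the snapshot, together with a set $H$ of its edges. Let $(\pi',H')$ be an independent draw from the posterior, and mark the objects defined from it by primes. The two histories are exchangeable given the snapshot, so all the results above hold for both. Let $\iota(j)$ be the index of the block containing a median of $\pi$ on $B'_j$. Define $\iota'$ symmetrically.

**Claim.** *For every $\eta>0$ there is $K(\eta)$ such that whp, for all interior $j$, all but $\eta h$ vertices of $B'_j\cup B'_{j+1}$ lie in $\bigcup_{|i-\iota(j)|\le K(\eta)}B_i$.*

We may assume that $\eta$ is small. Apply Lemma 7 to the primed history, and write $J_X$ for the 2-edge-connected component it gives for $X$. Each $J_X$ meets $J=J_\emptyset$, and so is a subgraph of $J$. By Lemma 5, whp all vertices with $\pi'\ge\delta n/2$ have degree $n^{o(1)}$. Lemma 8, for the true history, then gives a set $X_0$ of at most $\gamma w/2$ edges such that $J_X\subseteq H$ whenever $X\supseteq X_0$.

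The graph $J\cap H$ has $O(Rw)$ edges, and each crosses at most four boundaries between $\pi$-blocks. So for large $K$, one of the $K$ boundaries on either side of block $\iota(j)$ is crossed by at most $\gamma w/4$ of them. Here the ends of $[n]$ count as boundaries. Let $X$ consist of $X_0$ and the edges of $J\cap H$ crossing these two boundaries.

Then $J_X$ lies in one of the three resulting intervals of true time. It contains more than half of $B'_j$, so it lies in the middle one. Its vertices are on cycles of $H$. This proves the claim.

Put $K_0=K(b/4)$. The claim gives
$$|\iota(j+1)-\iota(j)|\le K_0\quad\text{for interior }j,\tag{9}$$
and likewise for $\iota'$.

Apply Theorem 1(b) to both histories, with the same $\hat S$ and $\hat t$. At most $(b+o(1))n$ vertices lie on cycles of $H'$, so all but $o(n)$ of them have $|\pi-\pi'|=o(n)$, in probability. Thus $\iota(j)=j+o(N)$ for all but $o(N)$ interior $j$. By (9), this holds for all of them.

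Let $j\in\mathcal J=[2\delta N,(1-2\delta)N]$. By the claim, some interior $i$ with $|i-\iota(j)|\le K_0$ has $|B_i\cap B'_j|>\eta_1h$, where $\eta_1=b/(4K_0+2)$. The claim with the two histories exchanged gives $|j-\iota'(i)|\le K(\eta_1)$. Hence $|j-\iota'(\iota(j))|\le K_1:=K(\eta_1)+K_0^2$, and
$$|j-j'|\le K_0|\iota(j)-\iota(j')|+2K_1\quad\text{for }j,j'\in\mathcal J.\tag{10}$$

Let $S$ consist of the vertices of the sets $B'_j$, for $3\delta N\le j\le(1-3\delta)N$, whose true block is within $K_2=K(\delta)$ of $\iota(j)$. Then $|S|\ge(b-O(\delta))n$.

Suppose $u\in B'_j$ and $v\in B'_{j'}$ are in $S$, with $\pi'(u)<\pi'(v)$ but $\pi(u)>\pi(v)$. Then $j\le j'$ and $\iota(j')\le\iota(j)+2K_2$. At the right end of $\mathcal J$, the function $\iota$ exceeds $\iota(j)+2K_2$. By (9), some $j''\ge j'$ in $\mathcal J$ has $0\le\iota(j'')-\iota(j)\le2K_2+K_0$. Now (10) bounds $j''-j$, and hence $j'-j$, by a constant. By (9) again, $\pi(u)-\pi(v)=O(w)$. Taking $\delta$ small proves (a).

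### B.4 Proof of part (b)

We may take $r$ to be a positive integer. Cut $[n]$ into cells of length $r$. Suppose the ranking is $r$-correct on at least $cn$ vertices. Keep those in the even cells or those in the odd cells, whichever are more numerous. The ranking lists the kept vertices cell by cell. So the kept set and its occupancy numbers, which have at most $8^n$ possible values, determine the cell of each kept vertex. Thus one of $8^n$ fixed dating rules, each using sets of size at most $r$, covers at least $cn/2$ vertices.

Suppose that (3) fails and $r=o(n)$. Then $\zeta=0$. For large $L$, with probability close to 1, at most $cn/4$ vertices lie in $H$-components larger than $L$. By (7), the $\mathbf Q$-probability that one of the rules covers $cn/4$ other vertices is $e^{-\omega(n)}$. Now apply (6).

Suppose instead that $r=o(w)$. Cut $[n]$ into intervals with lengths between $w$ and $2w$. Define a law $\mathbf Q'$ with independent edges, whose types are fair coin flips. An affinity edge gets a uniform head in the union of its tail's interval and the preceding one. A copy edge gets a uniform head in $[n]$.

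Since $\phi(u,e)\le C/\min(w,t(e))$, the law of $H$ has relative entropy $O(n)$ with respect to $\mathbf Q'$. By Lemma 6 and the chain rule, (6) holds for $\mathbf Q'$ too.

Under $\mathbf Q'$, given the snapshot and the interval of each vertex, the orders inside the intervals are uniform and independent. In an interval of length $\lambda\ge w$, any $s$ given vertices fall in given cells with probability at most $r^s/(\lambda(\lambda-1)\cdots(\lambda-s+1))\le(3r/w)^s$. Our event therefore has $\mathbf Q'$-probability at most $8^n(3r/w)^{cn/2}=e^{-\omega(n)}$. □

## C Proof of Theorem 4

By exchangeability, the attributes of the named vertices are independent of their arrival order. For each named vertex $v$ and each of its $m$ edges, rank all other vertices $u$ by independent exponential clocks of rates $k_n(l_u,l_v)$. These rankings are also independent of the arrival order.

An affinity edge that is not a loop can be generated by taking the first vertex in its ranking that is older than $v$. If $v$ arrives at time $t\ge2$, the position $R$ of that vertex in the ranking has mean $n/t$.

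Describe each edge by one of three records: a loop, an affinity edge with position $R$, or a copy of the $i$th edge of a named vertex. The rankings and records determine the snapshot.

Define a reference law under which the records are independent of each other and of everything else. Each kind has probability $1/3$, position $R$ has probability $1/(R(R+1))$, and the copied edge is uniform among all $mn$ edges. If the records do not define a graph, let the snapshot be empty. The relative entropy of the true law with respect to this one is at most
$$mn\log3+2m\sum_{t=2}^n\log(1+n/t)+\sum_{e=2}^{mn}\log\frac{mn}{e-1}=O(n).$$

Under the reference law, the arrival order is uniform and independent of the observations. So a rule of width $\varepsilon<1/3$ covers at least $cn$ vertices with probability at most $2^n(3\varepsilon)^{cn}$. As in (6), the true probability of this event tends to 0 with $\varepsilon$, for every $c>0$. □
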